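\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\intercal}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opt}{\varepsilon^{\star}}
\newcommand{\ems}{\varepsilon_{\mathrm{ms}}}
\newcommand{\elin}{\varepsilon_{\mathrm{lin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Layered Control of\\ Partially Observed Stochastic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
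In a layered architecture, the lower layer must follow the output of the higher layer under every admissible input. For linear Gaussian systems with steady-state Kalman estimators, Stamouli, Tsiamis, and Pappas bound the expected output distance uniformly in time, assuming that certain regulator equations hold. Their bound can exceed the best achievable precision by an arbitrary factor. For the same class of systems, we replace the regulator equations by a necessary and sufficient condition. Under this condition and for any $\delta>0$, we construct a controller whose a priori bound is within a factor $1+\delta$ of the optimum over all causal controllers. The controller uses the estimates and a finite window of past data. It comes from a second-order cone program whose size is exponential in the window length. We also analyze a static linear controller. For matched inputs and initial means, it is optimal within a factor $O(\sqrt{\min\{n,\log 4\tau\}})$, where $n$ is the total state dimension and $\tau$ is the convergence time of a Riccati iteration. The order in $\tau$ cannot be improved by any affine controller or any mean-square argument.
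\end{abstract}

\section{Introduction}
Layered control lets a designer work with a simple model while a lower layer reproduces its behavior on a detailed one. The quality of such an architecture is measured by the distance between the two outputs, which is commonly bounded through simulation functions~\cite{girard}. Stamouli, Tsiamis, and Pappas~\cite{stp} extended this approach to noisy partial observations. Their main result~\cite[Theorem 2]{stp} concerns linear systems with Kalman estimators. It gives a linear controller and a quadratic simulation function, and hence a bound on the expected output distance.

A large bound of this kind need not indicate a poor architecture. The construction requires regulator equations, assigns one contraction rate to all modes, and passes through the mean-squared distance. We show that the first of these is unnecessary, and that each of the other two can cost an unbounded factor.

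In this paper, we determine the optimal precision $\opt$, to any relative accuracy, for linear Gaussian systems with steady-state Kalman estimators. Our contributions for this class are the following:
\begin{itemize}
\item We prove that $\opt$ is finite if and only if a Riccati iteration is bounded (Theorem~\ref{thm:solv}).
\item Whenever $\opt$ is finite, we construct a controller with a bound of at most $(1+\delta)\opt$, together with a lower bound valid for all controllers (Theorem~\ref{thm:main}). For small $\delta$, our bound is strictly below that of~\cite{stp} wherever the latter applies (Corollary~\ref{cor:strict}).
\item We give a static linear controller with an approximation guarantee. For matched inputs and initial means, its bound is the best possible mean-square bound and is at most $\min\{10\sqrt n,40\sqrt{\log4\tau}\}\,\opt$ (Theorem~\ref{thm:lin}).
\item We show that this factor has the right order in $\tau$, and the right order in $n$ up to $\sqrt{\log n}$, even for identical layers (Theorem~\ref{thm:gap}).
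\end{itemize}
Unlike the controller of~\cite{stp}, the $(1+\delta)$-optimal controller is nonlinear, has memory, and is expensive to compute. We do not treat nonlinear systems. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:cases}.
\medskip

\noindent{\bf Related work.} Simulation functions and relations yield output distance bounds for deterministic~\cite{girard} and stochastic systems~\cite{julius,lavaei}, also with observers~\cite{haesaert}. Recent work considers more general simulation relations~\cite{zhong,huang}, nonlinear systems~\cite{niu}, and stochastic networks~\cite{saharsh}. These methods give upper bounds on the distance. The $(\gamma,\delta)$-similarity of~\cite{pira} has a Riccati characterization, but it measures signal energy. For deterministic bounded disturbances, optimal peak performance is the subject of $\ell^1$ control~\cite{dahleh}, where nonlinear controllers can outperform linear ones~\cite{stoorvogel}.

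The closest work is~\cite{stp}, from which we take the model and the performance criterion. Several of our tools are also borrowed. Averaging shifted finite-horizon controllers is the idea behind averaging fixed horizon control~\cite{lin}, which was developed for cumulative costs with look-ahead. Here there is no look-ahead, the guarantee must hold at every time, and the state mismatch at each restart must be controlled. Lower bounds from conditional means~\cite{birge} and from dual decision rules~\cite{kuhn} are standard in stochastic programming. Output stabilization~\cite{wonham} and singular Riccati equations~\cite{ferrante} are classical. Our second case study uses Riesz products and Littlewood's mixed-norm inequality~\cite{blei}, as well as a horizon estimate familiar from predictive control~\cite{grimm}.
\medskip

\noindent{\bf Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{z}_X=(z^\T Xz)^{1/2}$ for $X\succeq0$. The pseudoinverse is denoted by $\dagger$ and the identity by $\I$. We set $k\wedge t=\min\{k,t\}$ and $u_{i:j}=(u_i,\dots,u_j)$. Logarithms are natural.

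\section{Problem Formulation}
The higher layer $\Sigma^{(1)}$ and the lower layer $\Sigma^{(2)}$ are the systems:
\[
\Sigma^{(i)}:\qquad x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C^{(i)}x^{(i)}_t+v^{(i)}_t,
\]
with $x_t^{(i)}\in\R^{n_i}$, $u_t^{(i)}\in\R^{m_i}$, and $y_t^{(i)}\in\R^p$. The vectors $w_t^{(i)}\sim\mathcal N(0,\Sigma_w^{(i)})$, $v_t^{(i)}\sim\mathcal N(0,\Sigma_v^{(i)})$, and $x_0^{(i)}\sim\mathcal N(\mu_0^{(i)},\Sigma_0^{(i)})$ are all independent. Each layer runs the estimator:
\[
\hat x^{(i)}_{t+1}=A^{(i)}\hat x^{(i)}_t+B^{(i)}u^{(i)}_t+L^{(i)}\nu^{(i)}_t,\qquad \nu_t^{(i)}=y^{(i)}_t-C^{(i)}\hat x^{(i)}_t,\qquad \hat x_0^{(i)}=\mu_0^{(i)}.
\]
As in~\cite{stp}, this is the Kalman filter in steady state.

\begin{assumption}\label{ass:kalman}
For each layer (superscripts omitted), $\Sigma_0=\Sigma_e$, where:
\[
\Sigma_\nu=C\Sigma_eC^\T+\Sigma_v\succ0,\qquad L=A\Sigma_eC^\T\Sigma_\nu^{-1},\qquad \Sigma_e=A\Sigma_eA^\T-L\Sigma_\nu L^\T+\Sigma_w,
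\]
and $A-LC$ is Schur stable.
\end{assumption}

Assumption~\ref{ass:kalman} is in force throughout. Write $u_t=u_t^{(1)}$, $a_t=u_t^{(2)}$, and $\Delta_t=y_t^{(2)}-y_t^{(1)}$. The input $u_t$ lies in a nonempty compact set $\U$ and is generated by a \emph{strategy} $\sigma\in\cS$. All our theorems hold for either of two choices of $\cS$: the fixed input sequences, or the feedback laws in which $u_t$ is a Borel function of $y^{(1)}_{0:t-1}$. When comparing with~\cite{stp}, we use the first choice, which is the one formalized there.

A \emph{controller} $\pi$ chooses $a_t$ as a Borel function of $u_{0:t}$, $y^{(1)}_{0:t-1}$, $y^{(2)}_{0:t-1}$, and an independent random seed. This includes the \emph{static} controllers $a_t=\pi(u_t,\hat x_t^{(1)},\hat x_t^{(2)})$ of~\cite{stp}, which rely on the same measurements. Define:
\[
\varepsilon(\pi)=\sup_{\sigma\in\cS}\ \sup_{t\ge0}\ \E\norm{\Delta_t},\qquad \opt=\inf_\pi\varepsilon(\pi).
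\]

\begin{problem}[Near-Optimal Layered Control]\label{prob}
Characterize when $\opt<\infty$. In that case, given $\delta>0$, find a controller $\pi$ and an a priori bound $\varepsilon$ with $\varepsilon(\pi)\le\varepsilon\le(1+\delta)\opt$.
\end{problem}

We work with the joint estimate $z_t=(\hat x_t^{(1)},\hat x_t^{(2)})\in\R^n$, where $n=n_1+n_2$. Let $W_i=(\Sigma_\nu^{(i)})^{1/2}$, $\xi_t^{(i)}=W_i^{-1}\nu_t^{(i)}$, and $\xi_t=(\xi_t^{(1)},\xi_t^{(2)})$. The estimation errors do not depend on the inputs, so the $\xi_t$ are independent standard Gaussian vectors under any inputs~\cite{anderson}. We have:
\begin{equation}\label{eq:model}
z_{t+1}=Az_t+Ba_t+Du_t+G\xi_t,\qquad \Delta_t=Cz_t+H\xi_t,\qquad z_0=(\mu_0^{(1)},\mu_0^{(2)}),
\end{equation}
where:
\begin{gather*}
A=\diag(A^{(1)},A^{(2)}),\qquad B=\begin{bmatrix}0\\B^{(2)}\end{bmatrix},\qquad D=\begin{bmatrix}B^{(1)}\\0\end{bmatrix},\qquad G=\diag(L^{(1)}W_1,L^{(2)}W_2),\\
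C=\begin{bmatrix}-C^{(1)}&C^{(2)}\end{bmatrix},\qquad H=\begin{bmatrix}-W_1&W_2\end{bmatrix}.
\end{gather*}
Given the inputs, past measurements and past innovations determine each other. We may therefore view $a_t$ as a function of $u_{0:t}$, $\xi_{0:t-1}$, and the seed, and $u_t$ as a function of $\xi^{(1)}_{0:t-1}$.

\section{Near-Optimal Layered Control of Linear Systems}
In this section, we solve Problem~\ref{prob}. Starting from $X_0=0$, define the Riccati iteration:
\[
K_j=-(B^\T X_jB)^\dagger B^\T X_jA,\qquad X_{j+1}=C^\T C+(A+BK_j)^\T X_j(A+BK_j).
\]
Call $(m_t)$ a \emph{trajectory} if $m_{t+1}-Am_t\in\operatorname{Im}B$ for all $t$. By dynamic programming:
\begin{equation}\label{eq:dp}
\norm{z}_{X_j}^2=\min\Big\{\sum_{t<j}\norm{Cm_t}^2:\ (m_t)\text{ is a trajectory with }m_0=z\Big\}.
\end{equation}
In particular, $X_j$ is nondecreasing.

\begin{theorem}[Solvability]\label{thm:solv}
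Under Assumption~\ref{ass:kalman}, $\opt<\infty$ if and only if:
\begin{equation}\label{eq:bounded}
\sup\nolimits_j\norm{X_j}<\infty.
\end{equation}
In that case, some static linear controller has finite precision.
\end{theorem}

In~\cite[Assumption 2]{stp}, system $\Sigma^{(2)}$ is stabilizable and there are matrices $P,Q$ solving the regulator equations:
\begin{equation}\label{eq:regulator}
C^{(2)}P=C^{(1)},\qquad PA^{(1)}=A^{(2)}P+B^{(2)}Q.
\end{equation}
This implies \eqref{eq:bounded}. Indeed, if $K'$ stabilizes $\Sigma^{(2)}$, the input $Q\hat x^{(1)}+K'(\hat x^{(2)}-P\hat x^{(1)})$ generates trajectories with exponentially decaying outputs. The converse fails. For instance, \eqref{eq:bounded} holds whenever $A^{(1)}$ is Schur stable and $\Sigma^{(2)}$ is stabilizable, with no relation between the two systems.

Under \eqref{eq:bounded}, define:
\begin{equation}\label{eq:X}
X=\lim_{j\to\infty}X_j,\qquad \tau=\min\{j\ge1:X_j\succeq X/2\},\qquad K=-(B^\T XB)^\dagger B^\T XA.
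\end{equation}
These quantities depend only on $(A,B,C)$. Let $A_K=A+BK$.

\begin{lemma}\label{lem:riccati}
Under \eqref{eq:bounded}, $\tau$ is finite, $X=C^\T C+A_K^\T XA_K$, and $\norm{A_K^jz}_X\le2^{-\lfloor j/\tau\rfloor/2}\norm{z}_X$ for all $z$ and $j\ge0$. The factors $2^{-\lfloor j/\tau\rfloor/2}$ sum to $(2+\sqrt2)\tau$.
\end{lemma}

We now define a finite version of the problem. Fix a window length $N\ge1$ and a resolution $h>0$. Choose a finite set $\U_h\subseteq\U$ and a Borel rounding $u\mapsto[u]\in\U_h$ with $\norm{u-[u]}\le h$. Partition $\R^p$ into finitely many boxes with nonempty interiors, possibly unbounded. Let $[\xi_t^{(i)}]$ be the conditional mean of $\xi_t^{(i)}$ given its box; this value identifies the box. Set $[\xi_t]=([\xi_t^{(1)}],[\xi_t^{(2)}])$, and take the partition fine enough that $\E\norm{\xi_t-[\xi_t]}\le h$.

A \emph{table} $\alpha$ assigns a vector $\alpha_k\in\R^{m_2}$ to each history $(u_{0:k},[\xi]_{0:k-1})$ with inputs in $\U_h$, for $0\le k\le N+\tau-2$. It generates the states:
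\[
s_0=z_0,\qquad s_{k+1}=As_k+B\alpha_k+Du_k+G[\xi_k].
\]
Let $\cS_h$ consist of the strategies in $\cS$ that take values in $\U_h$ and depend on the past only through $[\xi^{(1)}]$. On this horizon there are finitely many. Define:
\begin{equation}\label{eq:socp}
\gamma=\min_\alpha\ \max_{\sigma\in\cS_h}\ \max_{0\le k<N+\tau}\ \E\norm{Cs_k+H[\xi_k]}.
\end{equation}
Each expectation is a finite sum of norms of affine functions of $\alpha$, so \eqref{eq:socp} is a second-order cone program. The minimum is attained, because the objective is a seminorm of an affine function on a finite-dimensional space.

Fix an optimal table. Let $s_{k|t}$ be the value of $s_k$ on the data $([u]_{t-k:t-1},[\xi]_{t-k:t-1})$, and let $\alpha_{k|t}$ be the value of $\alpha_k$ on $([u]_{t-k:t},[\xi]_{t-k:t-1})$. They are the state and input of a virtual copy of the system, started from $z_0$ at time $t-k$. Our controller $\pi_{N,h}$ is:
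\begin{equation}\label{eq:controller}
a_t=Kz_t+\frac1N\sum_{k=0}^{N-1}\big(\alpha_{k\wedge t|t}-Ks_{k\wedge t|t}\big).
\end{equation}
It applies the average input of $N$ virtual copies and uses $K$ to correct the deviation from their average state. Our main result is the following.

\begin{theorem}[Near-Optimal Output Tracking Guarantee]\label{thm:main}
Let Assumption~\ref{ass:kalman} and \eqref{eq:bounded} hold, and set $c_0=\norm{H}+4\tau(\norm{X^{1/2}D}+\norm{X^{1/2}G})$. For all $N\ge1$ and $h>0$:
\begin{equation}\label{eq:main}
\gamma\ \le\ \opt\ \le\ \varepsilon(\pi_{N,h})\ \le\ \varepsilon_{N,h}:=\Big(1+\frac{10\tau^2}{N}\Big)\gamma+c_0h.
\end{equation}
If $N\ge20\tau^2/\delta$ and $h\le\delta\norm{H}_F/(4c_0)$, then $\varepsilon_{N,h}\le(1+\delta)\opt$.
\end{theorem}

Call $\bar\varepsilon<\infty$ a \emph{mean-square bound} if some controller achieves $(\E\norm{\Delta_t}^2)^{1/2}\le\bar\varepsilon$ for all $t$ and $\sigma$. The proof of~\cite[Theorem 1]{stp} shows that its bound is of this type, for every stochastic simulation function.

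\begin{corollary}[Strict Improvement]\label{cor:strict}
Every mean-square bound $\bar\varepsilon$ satisfies $\bar\varepsilon>\opt$. Hence Theorem~\ref{thm:main} gives $\varepsilon_{N,h}<\bar\varepsilon$ for all sufficiently small $\delta$.
\end{corollary}

\begin{remark}[Result Interpretation]
The lower bound in \eqref{eq:main} allows an architecture to be rejected: if $\gamma$ exceeds the tolerance, no controller meets it. The window length depends only on $\tau$ and $\delta$. It does not depend on the noise covariances, the initial means, or $\U$.
\end{remark}

\begin{remark}[Internal Signals]
Like~\cite[Problem 1]{stp}, Problem~\ref{prob} constrains only outputs, so our controllers may leave unobserved states unbounded. Under~\cite[Assumption 2]{stp}, this can be prevented by appending $\eta(\hat x_t^{(2)}-P\hat x_t^{(1)})$ to $\Delta_t$, with $\eta>0$. The model keeps the form \eqref{eq:model} and satisfies \eqref{eq:bounded}, so the proof of Theorem~\ref{thm:main} applies unchanged. By the triangle inequality, the new optimum tends, as $\eta\downarrow0$, to the best precision among controllers that keep $\E\norm{\hat x_t^{(2)}-P\hat x_t^{(1)}}$ uniformly bounded. The linear controller of~\cite{stp} is one of these.
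\end{remark}

\begin{remark}[Computational Cost]
Program \eqref{eq:socp} has exponentially many variables in $N+\tau$. For feedback strategies, listing $\cS_h$ as written takes a further exponential. This is avoided by computing the maximum over $\sigma$ backward along the tree of histories of $(u,[\xi^{(1)}])$, with one epigraph variable for each node and each $k$.

Unless $\mathrm P=\mathrm{NP}$, no method approximates $\opt$ within $1+\delta$ in time polynomial in the data, $\tau$, and $1/\delta$. To see this, let $\Sigma^{(1)}$ be a shift register started at zero, with no process noise and $\U=[-1,1]$. Let $C^{(1)}$ be the signed edge--vertex incidence matrix of a graph, and let $A^{(2)},B^{(2)},C^{(2)}$ vanish. Then $\tau\le n$, and $\opt$ is within $\norm{H}_F$ of twice the square root of the maximum cut. The measurement noise, and hence $\norm{H}_F$, can be chosen as small as needed.
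\end{remark}

Algorithm~\ref{alg} collects the steps of the design.

\begin{algorithm}[H]
\caption{Near-Optimal Layered Control Design under \eqref{eq:bounded}}\label{alg}
\begin{algorithmic}[1]
\State Compute the Kalman filters and form the model \eqref{eq:model}
\State Compute $X$, $\tau$, and $K$ from \eqref{eq:X}
\State Set $N=\lceil20\tau^2/\delta\rceil$ and $h=\delta\norm{H}_F/(4c_0)$
\State Solve \eqref{eq:socp} for $\alpha$ and $\gamma$
\State \Return the controller \eqref{eq:controller} and the interval $[\gamma,\varepsilon_{N,h}]$
\end{algorithmic}
\end{algorithm}

\section{Static Linear Controllers and Mean-Square Bounds}
We now ask how much is lost by skipping the cone program. Under \eqref{eq:bounded}, consider the static controller:
\begin{equation}\label{eq:lin}
a_t=Kz_t+Ru_t,\qquad R=-(B^\T XB)^\dagger B^\T XD.
\end{equation}
Define a noise term $J$ and a mismatch term $b$ by:
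\[
J=\sqrt{\Tr(G^\T XG)},\qquad b=\norm{z_0}_X+4\tau\max_{u\in\U}\norm{(D+BR)u}_X,
\]
and set:
\[
\elin=\sqrt{(J+b)^2+\norm{H}_F^2},\qquad \ems=\sqrt{J^2+\norm{H}_F^2},\qquad \kappa=\min\big\{10\sqrt n,\,40\sqrt{\log4\tau}\big\}.
\]
We call the architecture \emph{matched} if $b=0$. This is the case if \eqref{eq:regulator} holds, $\mu_0^{(2)}=P\mu_0^{(1)}$, and $\operatorname{Im}PB^{(1)}\subseteq\operatorname{Im}B^{(2)}$. Indeed, $X$ then vanishes on the graph of $P$, and $Ru$ minimizes $\norm{Du+Ba}_X$ over $a$. Both case studies of~\cite{stp} satisfy these conditions with $P=[\I\ \ 0]^\T$.

\begin{theorem}[Guarantees for the Static Linear Controller]\label{thm:lin}
Let Assumption~\ref{ass:kalman} and \eqref{eq:bounded} hold.
\begin{enumerate}[label=(\roman*)]
\item The controller \eqref{eq:lin} achieves the mean-square bound $\elin$. In particular, $\opt\le\elin$.
\item Every mean-square bound is at least $\ems$. Every nonrandomized controller that is affine in its history has $\varepsilon(\pi)\ge\ems/\sqrt3$.
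\item We have $\ems\le\kappa\opt$. Thus, for a matched architecture, $\elin=\ems$ is the smallest mean-square bound and $\elin\le\kappa\opt$.
\item If $0\in\U$, then $\elin\le(\kappa+13\tau^{3/2})\opt$, whether or not the architecture is matched.
\end{enumerate}
\end{theorem}

For Gaussian vectors, the expected norm and the root mean square are comparable, so one might expect that $\kappa$ can be replaced by a constant. This is false, because a nonlinear controller can make the output distance small most of the time and large only rarely.

\begin{theorem}[Limits of Affine Controllers and Mean-Square Bounds]\label{thm:gap}
There is an absolute constant $c$ such that, for every integer $k\ge2$, some matched architecture with identical stabilizable layers satisfies Assumption~\ref{ass:kalman} and:
\[
\ems\ge\frac{\sqrt k}{c}\,\opt,\qquad \log4\tau\le ck,\qquad \frac{n}{\log n}\le ck.
\]
\end{theorem}

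On this family, every affine controller and every bound obtainable from~\cite[Theorem 1]{stp} loses an unbounded factor, by Theorem~\ref{thm:lin}(ii). The loss is at least of order $\sqrt{\log4\tau}$ and at least of order $\sqrt{n/\log n}$. Theorem~\ref{thm:main} loses only $1+\delta$.

\section{Case Studies}
We present two analytical examples. Both satisfy the assumptions of~\cite{stp}, have zero initial means, and allow any $\U$. The calculations are in Appendix~\ref{app:cases}.

\subsection{Integrator with a Slow Mode}\label{sec:slow}
Let $\Sigma^{(1)}$ be scalar, with $A^{(1)}=B^{(1)}=C^{(1)}=\Sigma_w^{(1)}=\Sigma_v^{(1)}=1$. For $\varrho\in(0,1)$, let:
\[
A^{(2)}=\diag(1,\varrho),\quad B^{(2)}=[1\ \ 0]^\T,\quad C^{(2)}=[1\ \ 1],\quad \Sigma_w^{(2)}=\diag(1,0),\quad \Sigma_v^{(2)}=1.
\]
For every $\varrho$, we have $\tau=1$, $\elin=(5+\sqrt5)^{1/2}\approx2.69$, and $\opt=\sqrt{2/\pi}\,\elin\approx2.15$. In contrast, the bound $\bar\varepsilon$ obtained from~\cite[Theorem 2]{stp} satisfies:
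\begin{equation}\label{eq:slow}
\bar\varepsilon^{\,2}\ge3+\sqrt5+2\,\frac{1+\varrho^2}{1-\varrho^2}
\end{equation}
for every choice of its parameters. Thus $\bar\varepsilon>44$ at $\varrho=0.999$, and $\bar\varepsilon\to\infty$ as $\varrho\to1$.

\subsection{Bank of Oscillators}\label{sec:bank}
This is the family behind Theorem~\ref{thm:gap}. For $k\ge2$, set:
\[
d=\lceil\log k\rceil,\qquad m=kd,\qquad \ell=4^k5^d,\qquad \varrho=2^{1/\ell},\qquad \eta=\ell^{-3}.
\]
Identify $\mathbb C^{k\times d}$ with $\R^{2m}$. Define $\chi(t)\in\mathbb C^{k\times d}$ by $\chi_{jl}(t)=\exp\big(2\pi\mathrm i\,t(4^{-j}+5^{-l})\big)$, for $1\le j\le k$ and $1\le l\le d$. Let $\Lambda$ be entrywise multiplication by $\varrho\chi(1)$, and let $\mathbf 1$ be the array of ones. Both layers are copies of the system:
\[
\psi_{t+1}=u_t,\qquad \zeta_{t+1}=\Lambda(\zeta_t+\psi_t\mathbf 1)+w_t,\qquad y_t=(\psi_t,\eta\zeta_t)+v_t,
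\]
with $\psi_t\in\R$, $\zeta_t\in\mathbb C^{k\times d}$, $w_t\sim\mathcal N(0,(1-\varrho^2/2)\I)$, and $v_t\sim\mathcal N(0,\eta^2\I)$.

Here one actuator drives $m$ slowly diverging oscillators. In mean square, their costs add up, and $\ems\ge\sqrt{m/\ell}$. A nonlinear controller can act at times when the phases align, so that one pulse corrects many oscillators. This gives $\opt=O(\sqrt{d/\ell})$.

\section{Future Work}
We do not know whether static controllers can always approach $\opt$, or whether the rate $\tau^2/N$ in Theorem~\ref{thm:main} is optimal. A factor $\sqrt{\log n}$ separates Theorems~\ref{thm:lin} and~\ref{thm:gap}. It would also be useful to find an efficient constant-factor design for matched architectures, and to extend the lower bounds to nonlinear systems.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Proofs}\label{app:proofs}
Every Gaussian vector $Z$, centered or not, satisfies:
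\begin{equation}\label{eq:gauss}
\E\norm{Z}^4\le3(\E\norm{Z}^2)^2,\qquad \E\norm{Z}^2\le3(\E\norm{Z})^2.
\end{equation}
The first inequality follows from the scalar case and Minkowski's inequality. The second then follows from H\"older's inequality. Since $\xi_t$ is symmetric and independent of $z_t$, we also have:
\begin{equation}\label{eq:basic}
\E\norm{\Delta_t}^2=\E\norm{Cz_t}^2+\norm{H}_F^2,\qquad \E\norm{\Delta_t}\ge\E\norm{Cz_t},\qquad \E\norm{\Delta_t}\ge\E\norm{H\xi_t}\ge\frac{\norm{H}_F}{\sqrt3}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:riccati}}
Since $0\preceq X_j\preceq X$, each $X_j$ vanishes on $\ker X$. On the orthogonal complement, $X$ is positive definite. Hence, for every $\theta\in(0,1)$, we have $X_j\succeq\theta X$ for large $j$. In particular, $\tau<\infty$.

The Riccati map $\mathcal R$ is given by $\norm{z}^2_{\mathcal R(Y)}=\norm{Cz}^2+\min_a\norm{Az+Ba}_Y^2$. It is monotone, and $\mathcal R(\theta X)\succeq\theta\mathcal R(X)$. Thus $\theta\mathcal R(X)\preceq X_{j+1}\preceq\mathcal R(X)$ for large $j$. It follows that $X=\mathcal R(X)=C^\T C+A_K^\T XA_K$. So $A_K$ does not increase $\norm{\cdot}_X$, and \eqref{eq:dp} gives:
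\[
\norm{z}_X^2-\norm{A_K^\tau z}_X^2=\sum_{j<\tau}\norm{CA_K^jz}^2\ge\norm{z}_{X_\tau}^2\ge\tfrac12\norm{z}_X^2.
\]
Iterating proves the decay estimate. The factors sum to $\tau/(1-2^{-1/2})=(2+\sqrt2)\tau$. \qed

\subsection{Two Auxiliary Lemmas}
This subsection does not assume \eqref{eq:bounded}. Fix a horizon $T\ge1$. Set $Y_t=X_{T-t}$ for $t\le T$, and $F_t=K_{T-t-1}$, $A_t=A+BF_t$ for $t<T$. Then $Y_T=0$ and:
\begin{equation}\label{eq:Y}
A_t^\T Y_{t+1}B=0,\qquad Y_t-C^\T C=A_t^\T Y_{t+1}A_t=A_t^\T Y_{t+1}A.
\end{equation}
The first lemma allows us to take expectations of states and inputs.

\begin{lemma}\label{lem:int}
For every controller, there is another one that produces the same $\Delta_0,\dots,\Delta_{T-1}$ and has the following property. If these outputs are in $L^r$ under a fixed input sequence, with $r\in\{1,2\}$, then so are its inputs up to time $T-1$ and its states up to time $T$.
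\end{lemma}
\begin{proof}
The new controller simulates the original variables $z_t,a_t$ and computes $\tilde a_t=a_t-F_tz_t$. With $z'_t$ denoting its own state, it applies:
\[
a'_t=F_tz'_t+\tilde a'_t,\qquad \tilde a'_t=(Y_{t+1}B)^\dagger Y_{t+1}B\tilde a_t.
\]
By \eqref{eq:Y}, $A_t$ maps $\ker Y_t$ into $\ker Y_{t+1}$, and $\ker Y_t\subseteq\ker C$ for $t<T$. Also, $B(\tilde a_t-\tilde a_t')\in\ker Y_{t+1}$. By induction, $z_t-z'_t\in\ker Y_t$, so the outputs agree.

Suppose that they are in $L^r$, so that $Cz_t\in L^r$ for $t<T$. Since $Y_t=\mathcal R(Y_{t+1})$:
\[
\norm{z_t}_{Y_t}\le\norm{Cz_t}+\norm{z_{t+1}-Du_t-G\xi_t}_{Y_{t+1}}.
\]
Backward induction gives $\norm{z_t}_{Y_t}\in L^r$. Now $B\tilde a_t=z_{t+1}-A_tz_t-Du_t-G\xi_t$ and $\norm{A_tz_t}_{Y_{t+1}}\le\norm{z_t}_{Y_t}$. Hence $Y_{t+1}B\tilde a_t\in L^r$, and therefore $\tilde a'_t$, $z'_t$, and $a'_t$ are in $L^r$.
\end{proof}

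\begin{lemma}\label{lem:dual}
Let $J_T^2=\frac1T\sum_{j=0}^{T-1}\Tr(G^\T X_jG)$ and $\omega^2=\min\{n,4\log2T\}$. For every controller and every fixed input sequence:
\[
\max_{t<T}\E\norm{Cz_t}^2\ge J_T^2,\qquad \max_{t<T}\E\norm{Cz_t}\ge\frac{J_T}{4\sqrt6\,\omega}.
\]
\end{lemma}
\begin{proof}
We may assume that the left-hand side in question is finite. By Lemma~\ref{lem:int}, we may then take states and inputs in $L^2$ for the first claim, and in $L^1$ for the second.

\textbf{Step 1: A duality identity.} Let $\theta_t\in\{0,1\}$ be a function of $\xi_{0:t}$ that is even in $\xi_t$. Define:
\[
q_0=0,\qquad q_{t+1}=A_tq_t+\theta_tG\xi_t,\qquad Q_t=\norm{G\xi_t}_{Y_{t+1}}^2.
\]
The vector $\theta_t\xi_t$ has zero mean given the past, so $\E q_t=0$. Suppose that the states and inputs are in $L^2$, or that they are in $L^1$ and each $\norm{q_t}_{Y_t}$ is bounded. Then all products below are integrable, and \eqref{eq:Y} yields:
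\begin{align*}
\E[q_{t+1}^\T Y_{t+1}z_{t+1}]&=\E[q_t^\T A_t^\T Y_{t+1}(Az_t+Ba_t+Du_t)]+\E[\theta_tQ_t]\\
&=\E[q_t^\T Y_tz_t]-\E[(Cq_t)^\T Cz_t]+\E[\theta_tQ_t].
\end{align*}
The term with $u_t$ vanishes because $u_t$ is deterministic. Since $q_0=0$ and $Y_T=0$, summing gives:
\begin{equation}\label{eq:duality}
\sum_{t<T}\E[(Cq_t)^\T Cz_t]=\sum_{t<T}\E[\theta_tQ_t].
\end{equation}

\textbf{Step 2: The mean-square claim.} Let $g_t$ be the Gaussian process $q_t$ obtained with $\theta_t\equiv1$, and let $\varsigma_t^2=\E\norm{Cg_t}^2$. By \eqref{eq:Y}, $\E\norm{g_{t+1}}_{Y_{t+1}}^2=\E\norm{g_t}_{Y_t}^2-\varsigma_t^2+\E Q_t$. Therefore:
\[
\sum_{t<T}\varsigma_t^2=\sum_{t<T}\E Q_t=TJ_T^2.
\]
Cauchy--Schwarz in \eqref{eq:duality} now gives $\sum_{t<T}\E\norm{Cz_t}^2\ge TJ_T^2$.

\textbf{Step 3: A family of seminorms.} Fix numbers $\bar\varsigma_t>\varsigma_t$. Let $\Phi_{r,t}=A_{r-1}\cdots A_t$, with $\Phi_{t,t}=\I$, and define:
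\[
|q|_t=\max_{t\le r<T}\norm{C\Phi_{r,t}q}/\bar\varsigma_r,\qquad |q|_T=0.
\]
Then $|A_tq|_{t+1}\le|q|_t$. We claim that $\E|g_t|_t^2\le\omega^2$.

The vector $g_r$ is $\Phi_{r,t}g_t$ plus an independent centered vector, so $\E\norm{C\Phi_{r,t}g_t}^2\le\varsigma_r^2$. Thus $|g_t|_t$ has the law of $\max_r\norm{M_rZ}$, where $Z\sim\mathcal N(0,\I_n)$ and there are at most $T$ matrices $M_r$, each with $\norm{M_r}_F\le1$. This maximum is at most $\norm{Z}$, which gives the bound $n$. Diagonalizing $M_r^\T M_r$ and using convexity gives $\E\exp(\norm{M_rZ}^2/4)\le\E\exp(Z_1^2/4)=\sqrt2$. By Jensen's inequality, $\E\max_r\norm{M_rZ}^2\le4\log(\sqrt2\,T)$. The claim follows.

\textbf{Step 4: A bounded dual process.} Set $\beta=2\sqrt6\,\omega$. Let $\theta_t=1$ if $|A_tq_t\pm G\xi_t|_{t+1}\le\beta$ for both signs, and $\theta_t=0$ otherwise. By induction, $|q_t|_t\le\beta$. Hence $\norm{Cq_t}\le\beta\bar\varsigma_t$, and $\norm{q_t}_{Y_t}^2=\sum_{r=t}^{T-1}\norm{C\Phi_{r,t}q_t}^2$ is bounded. So \eqref{eq:duality} applies.

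For every nonnegative convex function $\varphi$, we have:
\[
\E\varphi(q_{t+1})\le\E\varphi(A_tq_t+G\xi_t)\le\E\varphi(g_{t+1}).
\]
The first inequality follows by averaging over the sign of $\xi_t$, on which $\theta_t$ does not depend. The second follows by induction on $t$, applied to the convex function $q\mapsto\E\varphi(A_tq+G\xi_t)$.

Take $\varphi=|\cdot|_{t+1}^2$. Markov's inequality gives $\Pr(\theta_t=0)\le2\omega^2/\beta^2=1/12$. By Cauchy--Schwarz and \eqref{eq:gauss}, $\E[(1-\theta_t)Q_t]\le\frac12\E Q_t$. Thus \eqref{eq:duality} yields:
\[
\tfrac12TJ_T^2\le\beta\Big(\sum_{t<T}\bar\varsigma_t\Big)\max_{t<T}\E\norm{Cz_t}.
\]
Let $\bar\varsigma_t\downarrow\varsigma_t$ and use $\sum_{t<T}\varsigma_t\le TJ_T$ to conclude.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solv}}
Sufficiency and the last statement follow from Theorem~\ref{thm:lin}(i), whose proof uses only Lemma~\ref{lem:riccati} and \eqref{eq:basic}.

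Suppose that $\opt<\infty$. By Lemma~\ref{lem:dual} and \eqref{eq:basic}, $J_T\le4\sqrt{6n}\,\opt$ for all $T$. The nondecreasing sequence $\Tr(G^\T X_jG)$ is therefore bounded. Hence the subspace:
\[
\mathcal V=\{z:\sup\nolimits_j\norm{z}_{X_j}<\infty\}
\]
contains $\operatorname{Im}G$. By \eqref{eq:dp}, it contains the stable subspace of $A$. It also contains $\operatorname{Im}B$, since reachable states can be steered to zero in $n$ steps.

We show that $\mathcal V$ is $A$-invariant. The sequence $B^\T X_jB$ is bounded and nondecreasing. As in the proof of Lemma~\ref{lem:riccati}, there is an index $i$ with $B^\T X_jB\preceq2B^\T X_iB$ for all $j$. Let $z\in\mathcal V$ and $M=\sup_j\norm{z}_{X_j}$. Then $\norm{Az+BK_jz}_{X_j}\le\norm{z}_{X_{j+1}}\le M$. For $j\ge i$, it follows that:
\[
\norm{BK_jz}_{X_j}\le\sqrt2\,\norm{BK_jz}_{X_i}\le\sqrt2\,\big(M+\norm{Az}_{X_i}\big).
\]
Thus $\norm{Az}_{X_j}$ is bounded, that is, $Az\in\mathcal V$.

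So $\mathcal V$ contains both the reachable subspace of $(A,G)$ and the stable subspace of $A$. The pair $(A,G)$ is stabilizable, because $A^{(i)}-L^{(i)}C^{(i)}$ is Schur stable and $W_i$ is invertible for both layers. These two subspaces therefore span $\R^n$, which proves \eqref{eq:bounded}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Step 1: The lower bound.} Let $\varepsilon(\pi)<\infty$, and apply Lemma~\ref{lem:int} with $T=N+\tau$. For each fixed $u_{0:k}$ with entries in $\U_h$, define $\alpha_k$ as the conditional mean of $a_k$ given $[\xi]_{0:k-1}$. This is a table.

Let $\sigma\in\cS_h$, and let $\mathcal G$ be generated by $[\xi]_{0:T-1}$. The inputs $u_k$ are $\mathcal G$-measurable and take finitely many values, and the $\xi_t$ are independent. Hence $\E[a_k|\mathcal G]=\alpha_k$. By linearity, $\E[z_k|\mathcal G]=s_k$ and $\E[\Delta_k|\mathcal G]=Cs_k+H[\xi_k]$. Jensen's inequality gives $\gamma\le\varepsilon(\pi)$, and so $\gamma\le\opt$.

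\textbf{Step 2: The cost of a restart.} From now on, $\alpha$ is the optimal table. We claim that:
\begin{equation}\label{eq:restart}
\E\norm{s_k-z_0}_X\le2\sqrt2\,\tau\gamma\qquad\text{for all }\sigma\in\cS_h\text{ and }k\le N.
\end{equation}
Fix $\bar u\in\U_h$. Modify $\sigma$ so that it plays $\bar u$ from time $k$ on; this does not change $s_k$. For $0\le j<\tau$, let $m_j=\E[s_{k+j}\,|\,[\xi]_{0:k-1}]$ under the modified strategy. Let $m'_j=\E s_j$ under the constant input $\bar u$. Since $k+j<N+\tau$, Jensen's inequality and \eqref{eq:socp} give $\E\norm{Cm_j}\le\gamma$ and $\norm{Cm'_j}\le\gamma$.

Both sequences have the drift $D\bar u$, so $m_j-m'_j$ is a trajectory starting at $s_k-z_0$. By the definition of $\tau$ and \eqref{eq:dp}:
\[
\norm{s_k-z_0}_X\le\sqrt2\,\norm{s_k-z_0}_{X_\tau}\le\sqrt2\sum_{j<\tau}\big(\norm{Cm_j}+\norm{Cm'_j}\big).
\]
Taking expectations proves \eqref{eq:restart}.

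\textbf{Step 3: Transfer to windows.} Fix any $\sigma\in\cS$. We claim that, for $k\le N\wedge t$:
\begin{equation}\label{eq:window}
\E\norm{Cs_{k|t}+H[\xi_t]}\le\gamma,\qquad \E\norm{s_{k|t}-z_0}_X\le2\sqrt2\,\tau\gamma.
\end{equation}
For each time $j\ge t-k$, generate $\xi_j^{(1)}$ as follows. First draw one sample from the conditional Gaussian law on each box. Then choose a box independently, with its Gaussian probability, and return its sample. This leaves the law of the process unchanged.

Condition on all the samples and on $\xi_{0:t-k-1}$. The variables $[\xi_j]$, $j\ge t-k$, remain independent with their original law. Each $[u_j]$ becomes a fixed function of $[\xi^{(1)}]_{t-k:j-1}$, which is constant if $\sigma$ is a fixed sequence. The window data therefore have the law induced by a strategy in $\cS_h$. So \eqref{eq:socp} and \eqref{eq:restart} give \eqref{eq:window} conditionally, and hence unconditionally.

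\textbf{Step 4: Averaging.} Define:
\[
\bar s_t=\frac1N\sum_{k=0}^{N-1}s_{k\wedge t|t},\qquad \bar\alpha_t=\frac1N\sum_{k=0}^{N-1}\alpha_{k\wedge t|t},\qquad r_t=z_t-\bar s_t.
\]
Then $r_0=0$, and \eqref{eq:controller} reads $a_t=\bar\alpha_t+Kr_t$. By construction, $s_{k+1|t+1}=As_{k|t}+B\alpha_{k|t}+D[u_t]+G[\xi_t]$. Since $(k\wedge t)+1=(k+1)\wedge(t+1)$, averaging gives:
\[
A\bar s_t+B\bar\alpha_t+D[u_t]+G[\xi_t]=\frac1N\sum_{k=1}^Ns_{k\wedge(t+1)|t+1}=\bar s_{t+1}+\frac{s_{N\wedge(t+1)|t+1}-z_0}{N}.
\]
Subtracting this from \eqref{eq:model}, we obtain:
\[
r_{t+1}=A_Kr_t+\frac{s_{N\wedge(t+1)|t+1}-z_0}{N}+D(u_t-[u_t])+G(\xi_t-[\xi_t]).
\]
Lemma~\ref{lem:riccati} and \eqref{eq:window} imply, for all $t$:
\[
\E\norm{Cr_t}\le\E\norm{r_t}_X\le(2+\sqrt2)\tau\Big(\frac{2\sqrt2\,\tau\gamma}{N}+h\norm{X^{1/2}D}+h\norm{X^{1/2}G}\Big).
\]
Finally, we decompose:
\[
\Delta_t=\frac1N\sum_{k=0}^{N-1}\big(Cs_{k\wedge t|t}+H[\xi_t]\big)+Cr_t+H(\xi_t-[\xi_t]).
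\]
The first term has expected norm at most $\gamma$ by \eqref{eq:window}, and the last at most $\norm{H}h$. Since $2\sqrt2(2+\sqrt2)<10$ and $2+\sqrt2<4$, we get \eqref{eq:main}.

For the stated $N$ and $h$, we have $10\tau^2\gamma/N\le\delta\opt/2$. Moreover, $c_0h\le\delta\norm{H}_F/4\le\delta\opt/2$ by \eqref{eq:basic}. \qed

\subsection{Proof of Corollary~\ref{cor:strict}}
Let $\pi$ achieve $\bar\varepsilon$. Since $HH^\T\succ0$, the function $x\mapsto\operatorname{Var}\norm{x+H\xi_0}$ is continuous and positive. Let $v>0$ be its minimum over $\norm{x}\le2\bar\varepsilon$. By \eqref{eq:basic} and Markov's inequality, $\norm{Cz_t}\le2\bar\varepsilon$ with probability at least $3/4$. Conditioning on $z_t$ gives $\operatorname{Var}\norm{\Delta_t}\ge3v/4$. Thus $\varepsilon(\pi)^2\le\bar\varepsilon^{\,2}-3v/4$. Theorem~\ref{thm:solv} now gives \eqref{eq:bounded}, so Theorem~\ref{thm:main} applies. \qed

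\subsection{Proof of Theorem~\ref{thm:lin}}
\textbf{Part (i).} Under \eqref{eq:lin}:
\[
Cz_t=CA_K^tz_0+\sum_{j<t}CA_K^j(D+BR)u_{t-1-j}+\sum_{j<t}CA_K^jG\xi_{t-1-j}.
\]
By Lemma~\ref{lem:riccati}, the first two terms together have norm at most $b$. The last has mean square $\sum_{j<t}\norm{CA_K^jG}_F^2\le J^2$. Minkowski's inequality and \eqref{eq:basic} prove the claim.

\textbf{Part (ii).} Since $J_T\to J$, Lemma~\ref{lem:dual} and \eqref{eq:basic} give $\sup_t\E\norm{\Delta_t}^2\ge\ems^2$ under any fixed input sequence. For an affine controller, $\Delta_t$ is then Gaussian, and \eqref{eq:gauss} applies.

\textbf{Part (iii).} Lemma~\ref{lem:dual} and \eqref{eq:basic} give $J_T^2\le96\min\{n,4\log2T\}(\opt)^2$. Letting $T\to\infty$ yields $J^2\le96n(\opt)^2$. For $T=2\tau$, half of the matrices $X_j$ in $J_T^2$ dominate $X/2$, so $J_T^2\ge J^2/4$. This yields $J^2\le1536\log(4\tau)(\opt)^2$. Adding $\norm{H}_F^2\le3(\opt)^2$ to either bound proves $\ems\le\kappa\opt$.

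\textbf{Part (iv).} Let $\varepsilon=\varepsilon(\pi)<\infty$, and apply Lemma~\ref{lem:int} with $T=\tau+1$. Under the zero input, $\E z_t$ is a trajectory from $z_0$ with $\norm{C\E z_t}\le\varepsilon$ for $t\le\tau$. Hence $\norm{z_0}_X\le\sqrt2\norm{z_0}_{X_\tau}\le\sqrt{2\tau}\,\varepsilon$.

Next, compare the inputs $(u,0,0,\dots)$ and $(0,0,\dots)$, for $u\in\U$. From time $1$ on, the difference of the mean states is a trajectory that starts at $Du+Ba$ for some $a$. Its first $\tau$ outputs have norm at most $2\varepsilon$. Therefore $\norm{(D+BR)u}_X\le\norm{Du+Ba}_X\le2\sqrt{2\tau}\,\varepsilon$. Altogether, $b\le9\sqrt2\,\tau^{3/2}\opt\le13\tau^{3/2}\opt$. Since $\elin\le\ems+b$, part (iii) completes the proof. \qed

\section{Details for case studies}\label{app:cases}
\subsection{Integrator with a slow mode}
Let $\phi=(1+\sqrt5)/2$. Assumption~\ref{ass:kalman} holds with $\Sigma_e^{(1)}=\phi$, $\Sigma_e^{(2)}=\diag(\phi,0)$, $\Sigma_\nu^{(i)}=\phi^2$, $L^{(1)}=1/\phi$, and $L^{(2)}=[1/\phi\ \ 0]^\T$. Since $CB=1$, we have $X=C^\T C$, $\tau=1$, and $b=0$. Also, $J^2=2$ and $\norm{H}_F^2=2\phi^2=3+\sqrt5$.

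For $t\ge1$ and any controller, $\Delta_t$ is the sum of $CG\xi_{t-1}+H\xi_t\sim\mathcal N(0,\elin^2)$ and an independent term. By symmetry, that term cannot decrease $\E|\Delta_t|$, and it vanishes under \eqref{eq:lin}. Since $\Delta_0=H\xi_0$ has smaller variance, $\opt=\sqrt{2/\pi}\,\elin$.

We now use the notation of~\cite[Theorem 2]{stp}. Its parameters satisfy $M\succeq C^{(2)\T}C^{(2)}$, $M\succ0$, and $(A^{(2)}+B^{(2)}K)^\T M(A^{(2)}+B^{(2)}K)\preceq(1-\lambda)M$. Dropping the input term, its bound satisfies:
\[
\bar\varepsilon^{\,2}\ge\Tr\big(\Sigma_\nu^{(1)}+\Sigma_\nu^{(2)}\big)+\frac{2-\lambda}{\lambda}\Big(\norm{M^{1/2}PL^{(1)}W_1}_F^2+\norm{M^{1/2}L^{(2)}W_2}_F^2\Big).
\]
Equations \eqref{eq:regulator} force $P=[1\ \ 0]^\T$, so each squared norm equals $M_{11}\ge1$. Since $\varrho$ is an eigenvalue of $A^{(2)}+B^{(2)}K$ for every gain, $\lambda\le1-\varrho^2$. This proves \eqref{eq:slow}.

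\subsection{Bank of oscillators: proof of Theorem~\ref{thm:gap}}
Below, $c$ denotes absolute constants that may change between occurrences. Note that $m\le\ell$, $\varrho^2<2$, $\Lambda^\ell=2\I$, and $\Lambda^{-r}\mathbf 1=\varrho^{-r}\overline{\chi(r)}$. Also, $n=4m+2\le5kd$ and $\log n\ge\log4k\ge d$, so $n/\log n\le5k$.

\textbf{Step 1: The difference system.} Direct substitution verifies Assumption~\ref{ass:kalman} with:
\[
\Sigma_e=\diag(0,\I),\qquad \Sigma_\nu=\eta^2\diag(1,2\I),\qquad L=\diag(0,\Lambda/(2\eta)).
\]
The filter has spectral radius $\varrho/2$, and $\norm{H}_F^2\le10m\eta^2$. From now on, $(\psi_t,\zeta_t)$ denotes $\hat x_t^{(2)}-\hat x_t^{(1)}$. It starts at zero and obeys:
\begin{equation}\label{eq:diff}
\psi_{t+1}=a_t-u_t,\qquad \zeta_{t+1}=\Lambda(\zeta_t+\psi_t\mathbf 1+g_t),\qquad Cz_t=(\psi_t,\eta\zeta_t).
\end{equation}
Here $g_t\sim\mathcal N(0,\I_{2m})$ is the $\zeta$-component of $(\xi_t^{(2)}-\xi_t^{(1)})/\sqrt2$. By \eqref{eq:dp}, the forms $X_j$ depend only on $(\psi,\zeta)$, and we regard them as forms in these variables. Condition \eqref{eq:bounded} and stabilizability follow from Step 3. The architecture is matched, because $z_0=0$ and the choice $a=u$ cancels the input.

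\textbf{Step 2: Interpolation.} Let $\zeta^j$ denote row $j$ of $\zeta\in\mathbb C^{k\times d}$. We claim that there is $f(\zeta)\in\R^\ell$ with:
\begin{equation}\label{eq:interp}
\sum_{r=0}^{\ell-1}f_r(\zeta)\overline{\chi(r)}=-\zeta,\qquad \sum_{r=0}^{\ell-1}|f_r(\zeta)|\le3\max_j\norm{\zeta^j}.
\end{equation}
By comparing support functions, it suffices to show that, for all $q\in\mathbb C^{k\times d}$:
\begin{equation}\label{eq:littlewood}
\max_r\ \operatorname{Re}\sum_{j,l}q_{jl}\chi_{jl}(r)\ge\frac1{2\sqrt2}\sum_j\norm{q^j}.
\end{equation}
By the Chinese remainder theorem, $r_1=r\bmod4^k$ and $r_2=r\bmod5^d$ can be chosen independently. Write $\chi_{jl}=e_je'_l$, where $e_j=\exp(2\pi\mathrm i r_14^{-j})$ and $e'_l=\exp(2\pi\mathrm i r_25^{-l})$. For integers $p_j\in[-2,2]$, not all zero, neither $\sum_jp_j4^{-j}$ nor $\sum_jp_j5^{-j}$ is an integer, as the last nonzero coefficient shows. The corresponding products of the $e_j$, or of the $e'_l$, thus have zero mean for uniform $r_1$ and $r_2$.

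Let $S_j=\sum_lq_{jl}e'_l$. It follows that $\E|S_j|^2=\norm{q^j}^2$ and $\E|S_j|^4\le2\norm{q^j}^4$. H\"older's inequality gives $\E|S_j|\ge\norm{q^j}/\sqrt2$. Fix $r_2$ with $\sum_j|S_j|\ge\sum_j\norm{q^j}/\sqrt2$, and write $S_j=|S_j|\epsilon_j$ with $|\epsilon_j|=1$. The Riesz product $\Pi=\prod_j(1+\operatorname{Re}(\epsilon_je_j))$ is nonnegative. Averaging over $r_1$ gives $\E\Pi=1$ and $\E[\Pi e_j]=\bar\epsilon_j/2$. Hence $\E[\Pi\operatorname{Re}\sum_jS_je_j]=\frac12\sum_j|S_j|$, which proves \eqref{eq:littlewood}.

Among the solutions of least $\ell^1$ norm, we select the one of least Euclidean norm. Then $f$ is Borel and positively homogeneous.

\textbf{Step 3: Bounds on $J$ and $\tau$.} Let $i_0=\lceil3\log_2\ell\rceil$ and $j_0=i_0\ell+1$. Every trajectory satisfies:
\[
2^{-i_0}\zeta_{i_0\ell}=\zeta_0+\sum_{r<i_0\ell}\varrho^{-r}\psi_r\overline{\chi(r)}.
\]
The $\chi_{jl}$ are distinct characters modulo $\ell$. Bessel's inequality on each period and $2^{-i_0}\le\eta$ give:
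\[
\norm{\zeta_0}\le\eta\norm{\zeta_{i_0\ell}}+\sum_{i<i_0}2^{-i}\sqrt\ell\,\Big(\sum_{r<\ell}\psi_{i\ell+r}^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, the cost of the first $j_0$ steps is at least $\norm{\zeta_0}^2/(1+4\ell/3)\ge\norm{\zeta_0}^2/(2\ell)$. It is also at least $\psi_0^2$. Therefore $X_{j_0}\succeq\I/(4\ell)$.

For an upper bound, start from a unit vector and keep $\psi_t=0$ for $0<t<\ell$. Then apply $\psi_{\ell+r}=\varrho^rf_r(\zeta_\ell)$ for $0\le r<\ell$, and zero afterwards. By \eqref{eq:interp}, the state vanishes from time $2\ell$ on, and its norm never exceeds $cm$. So the system is stabilizable, \eqref{eq:bounded} holds, and $X\preceq c\ell^3\I$. The lower bound on the cost now gives:
\begin{equation}\label{eq:Jlower}
J^2=\E\norm{(0,\Lambda g_0)}_X^2\ge\frac{2m\varrho^2}{2\ell}\ge\frac{kd}{\ell}.
\end{equation}

The two matrix bounds also give $X\preceq MX_{j_0}$ for an integer $M\le c\ell^4$. Split an optimal trajectory of length $Mj_0$ from $z$ into $M$ blocks of length $j_0$. Some block carries at most a fraction $1/M$ of the cost. Its initial state $z'$ satisfies $\norm{z'}_X^2\le M\norm{z'}_{X_{j_0}}^2\le\norm{z}^2_{X_{Mj_0}}$. Following this trajectory up to $z'$ and using $K$ afterwards shows that $\norm{z}_X^2\le2\norm{z}_{X_{Mj_0}}^2$. Hence $\tau\le Mj_0\le c\ell^6$, and $\log4\tau\le ck$.

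\textbf{Step 4: A nonlinear controller.} Draw a seed $\vartheta$ uniformly from $\{1,\dots,\ell\}$, and keep $\psi_t=0$ for $t<\vartheta$. Split the remaining time into blocks of length $\ell$. For a block starting at $t_0$, let:
\[
\zeta^-=\Lambda(\zeta_{t_0-1}+\psi_{t_0-1}\mathbf 1)=\zeta_{t_0}-\Lambda g_{t_0-1}.
\]
This vector is known at time $t_0-1$. The controller can therefore enforce $\psi_{t_0+r}=\varrho^rf_r(\zeta^-)$ for $0\le r<\ell$. By \eqref{eq:diff}, for $0\le r\le\ell$:
\begin{equation}\label{eq:block}
\Lambda^{-r}\zeta_{t_0+r}=\zeta^-+\sum_{i=0}^{r-1}f_i(\zeta^-)\overline{\chi(i)}+\sum_{i=-1}^{r-1}\Lambda^{-i}g_{t_0+i}.
\end{equation}
At $r=\ell$, the first two terms cancel by \eqref{eq:interp}. The next block thus has $\zeta^-=\sum_{i=-1}^{\ell-2}\Lambda^{\ell-i}g_{t_0+i}$, while the first block has $\zeta^-=\sum_{i=0}^{\vartheta-2}\Lambda^{\vartheta-i}g_i$. So, given $\vartheta$, every $\zeta^-$ has the law of $\varsigma g$, where $g\sim\mathcal N(0,\I_{2m})$ and $0\le\varsigma\le\sqrt{8\ell}$.

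Each row of $g$ satisfies $\E\exp(\norm{g^j}^2/4)=2^d$. Hence $\E\max_j\norm{g^j}^2\le4\log(k2^d)\le8d$. For a fixed $t$, distinct values $\vartheta\le t$ place $t$ at distinct positions $r$ within its block. By homogeneity of $f$, the bound $\varrho^r\le2$, and \eqref{eq:interp}:
\[
\E|\psi_t|\le\frac{2\sqrt{8\ell}}{\ell}\sum_{r<\ell}\E|f_r(g)|\le\frac{6\sqrt{8\ell}}{\ell}\sqrt{8d}=48\sqrt{d/\ell}.
\]
Moreover, \eqref{eq:interp} and \eqref{eq:block} give $\E\norm{\zeta_t}\le cm\ell\le c\ell^2$, and the same bound holds before the first block. Since $\eta=\ell^{-3}$, every strategy yields:
\[
\E\norm{\Delta_t}\le\E|\psi_t|+\eta\,\E\norm{\zeta_t}+\norm{H}_F\le c\sqrt{d/\ell}.
\]
Together with \eqref{eq:Jlower}, this gives $\ems\ge J\ge\sqrt k\,\opt/c$. \qed

\end{document}
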